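# A short proof of Walk's strong law of large numbers for nearest neighbor regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random vector in $\mathbb R^d$ and $Y$ an integrable real random variable. Walk proved that the $k_n$-nearest neighbor regression estimate, computed from independent copies of $(X,Y)$, converges almost surely to $E(Y|X=x)$ at $P_X$-almost every $x$. Here $k_n$ is nondecreasing, $k_n\sim cn^\beta$ with $c>0$ and $0<\beta<1$, and ties are broken at random or by indices. We give a short proof, which treats both tie-breaking rules at once and does not need monotonicity of $k_n$. The sum over the nearest neighbors is enclosed between two sums of independent random variables, and these are handled by truncation and Chebyshev's inequality.

*AMS subject classification:* 62G08; 62G20; 60F15

*Keywords:* Nearest neighbor estimate; Strong universal pointwise consistency; Strong law of large numbers; Tie-breaking

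## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m(x)=E(Y|X=x)$ for the regression function. Strong universal pointwise consistency of estimates $m_n$ based on the first $n$ observations means that $E|Y|<\infty$ alone implies

$$
\text{almost surely}\quad m_n(x)\to m(x)\quad\text{for $\mu$-almost all }x. \tag{1}
$$

For bounded $Y$, results of type (1) go back to Devroye [5]. Kozek *et al.* [12] studied (1) for kernel estimates, as a conditional form of Kolmogorov's strong law. For integrable $Y$, Algoet and Györfi [1] obtained (1) for truncated and otherwise modified estimates, and Walk [16] obtained it for recursive ones. The case of the ordinary nearest neighbor estimate, left open in Györfi *et al.* [10], was settled by Walk [17] for nondecreasing $k_n\sim cn^\beta$, $0<\beta<1$, with ties broken at random or by indices. We know of no other proof of this theorem. The recent work of Györfi *et al.* [11] concerns the mean integrated squared error.

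The proof in [17] works with sums over sets of nearest neighbors, whose terms are dependent. It uses the Efron–Stein inequality and a covering lemma for the neighbor of exact rank $k$, with five corollaries. Separate arguments deal with $Em_n(x)$ and with the removal of the truncation at all sample sizes.

This paper proves the same statement (Theorem 1) without these steps. Before truncating or computing any variance, we enclose the nearest neighbors between two nonrandom neighborhoods of prescribed probability. All sums that remain have independent terms, and they are needed only along geometric sequences of sample sizes. The tools are a common description of the two tie-breaking rules (Lemma 1), two properties of averages over these neighborhoods (Lemma 2), and a strong law along geometric sequences (Lemma 3). Beyond basic measure theory and probability, only the Lebesgue–Besicovitch differentiation theorem is quoted; [17] quotes the maximal inequality behind that theorem.

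Most ingredients are known. Truncation combined with geometric subsequences is Etemadi's method [8]. Its use for this problem, including the integration of the variances over $x$, is taken from [17]. Comparison of nearest neighbor estimates with estimates having nonrandom radii appears in Moore and Yackel [13], Collomb [4] and Devroye *et al.* [7]. Mixtures of an open and a closed ball are used for random tie-breaking by Cérou and Guyader [2] and Chaudhuri and Dasgupta [3]. Lemma 2b is Stone's cone argument [15] in the form of Devroye and Györfi [6] (see also [10, Lemma 6.2] and [11]), with an extra term for atoms.

Our contribution is the way these ideas are combined, together with the treatment of tie-breaking by indices. Independent uniform marks, as used in [3], imitate that rule for one sample size, but not along the whole sequence. The stratified marks of Lemma 1 reproduce it exactly and keep the monotonicity that Etemadi's method needs.

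## 2 Result

Given $x\in\mathbb R^d$, arrange the first $n$ observations by increasing Euclidean distance $\|X_i-x\|$. Let $Y_{1,n}(x),\dots,Y_{n,n}(x)$ be their responses in this order. For $n\ge2$ and $k_n\in\{1,\dots,n-1\}$, the $k_n$-nearest neighbor estimate is

$$
m_n(x):=\frac1{k_n}\sum_{i=1}^{k_n}Y_{i,n}(x). \tag{2}
$$

Observations at equal distance from $x$ are ordered by one of the two rules of [17]. Let $V,V_1,V_2,\dots$ be independent, uniform on $(0,1)$, and independent of the data. *Purely random tie-breaking* gives precedence to the smaller value of $|V_i-V|$; we discard the null event on which two of these values coincide. *Tie-breaking by indices* gives precedence to the smaller index $i$.

**Theorem 1.** Suppose that $E|Y|<\infty$ and that $k_n/n^\beta\to c$ for some $c\in(0,\infty)$ and $\beta\in(0,1)$. Then, under either tie-breaking rule, the estimate (2) satisfies (1).

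**Remark 1.** This is Theorem 1 of [17] without the assumption that $(k_n)$ is nondecreasing. Constant $X$, $k_n=\lfloor\sqrt n\rfloor$ and tie-breaking by indices give Kolmogorov's strong law, which the proof does not use.

## 3 Proofs

We prove three lemmas and then Theorem 1. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $I$ denote an indicator. Write $B(x,r)$ and $B^\circ(x,r)$ for the closed and the open ball of radius $r\ge0$.

The differentiation theorem (Evans and Gariepy [9, Section 1.7.1]) states the following. If $\mu$ is a Borel probability measure on $\mathbb R^d$ and $f$ is $\mu$-integrable, then for $\mu$-almost all $x$ we have $\mu(B(x,r))>0$ for all $r>0$, and

$$
\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu\to f(x)\qquad(r\downarrow0). \tag{3}
$$

**Lemma 1.** For either rule there is a family of $[0,1]$-valued random variables $T_{i,n}$, $1\le i\le n$, independent of the data, with the following properties.

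a) The rule orders the first $n$ observations lexicographically by $(\|X_i-x\|,T_{i,n})$.

b) For each $n$, the variables $T_{1,n},\dots,T_{n,n}$ are independent, and their distributions add up to $n\lambda$.

c) $T_{i,n+1}\le T_{i,n}$.

**Proof.** For tie-breaking by indices take

$$
T_{i,n}:=\frac{i-V_i}{n}.
$$

This is increasing in $i$, decreasing in $n$, and uniform on $(\frac{i-1}n,\frac in)$.

For purely random tie-breaking take $T_{i,n}:=G_V(|V_i-V|)$, where $G_v$ is the distribution function of $|V_1-v|$. The function $G_v$ is continuous, and it is strictly increasing on $[0,\max\{v,1-v\}]$. So these marks have the same order as the $|V_i-V|$. They do not depend on $n$, and given $V$ and the data they are independent and uniform. □

We now measure distance from $x$ by probability, using the distributional transform (see Rüschendorf [14]) of $\|X-x\|$:

$$
u(x,z,t):=(1-t)\,\mu\big(B^\circ(x,\|z-x\|)\big)+t\,\mu\big(B(x,\|z-x\|)\big),\qquad t\in[0,1].
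$$

By Fubini's theorem, $u$ is a Borel function. For fixed $x$ it is nondecreasing in $(\|z-x\|,t)$ for the lexicographic order, because a closed ball lies in every concentric open ball of larger radius. For $0<p<1$ put

$$
w_p(x,z):=\lambda\{t:u(x,z,t)\le p\},\qquad A_pf(x):=\frac1p\int w_p(x,z)f(z)\,\mu(dz).
$$

**Lemma 2.** Let $f\ge0$ be $\mu$-integrable.

a) For $\mu$-almost all $x$, $A_pf(x)\to f(x)$ as $p\downarrow0$.

b) $\int A_pf\,d\mu\le\gamma\int f\,d\mu$ for all $p\in(0,1)$, where $\gamma$ depends only on $d$.

**Proof.** a) Let $r:=\inf\{s\ge0:\mu(B(x,s))>p\}$. Then $\mu(B^\circ(x,r))\le p\le\mu(B(x,r))$, so there is a largest $\theta\in[0,1]$ with

$$
(1-\theta)\mu(B^\circ(x,r))+\theta\mu(B(x,r))=p.
$$

The weight $w_p(x,z)$ equals $1$, $\theta$ or $0$ according as $\|z-x\|$ is less than, equal to or greater than $r$. Thus

$$
w_p(x,\cdot)=(1-\theta)I_{B^\circ(x,r)}+\theta I_{B(x,r)},\qquad\int w_p(x,z)\,\mu(dz)=p. \tag{4}
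$$

Let $x$ be as in (3) and let $\varepsilon>0$. Choose $\delta>0$ such that

$$
\Big|\int_B(f-f(x))\,d\mu\Big|\le\varepsilon\mu(B)
$$

for all closed balls $B$ with center $x$ and radius at most $\delta$ (radius $0$ is trivial). By taking increasing unions, the same holds for open balls. If $p<\mu(B(x,\delta))$, then $r\le\delta$, and (4) gives $|A_pf(x)-f(x)|\le\varepsilon$.

b) By Fubini's theorem it suffices to show $\int w_p(x,z)\,\mu(dx)\le\gamma p$ for each $z$. The point $x=z$ contributes at most $p$, since $u(z,z,t)=t\mu(\{z\})$.

Cover the unit sphere by finitely many Borel sets of diameter less than $1$, and let $\gamma-1$ be their number. Each such set $H$ defines a cone $C=\{z+se:s>0,\ e\in H\}$, and these cones cover $\mathbb R^d\setminus\{z\}$. As $w_p\le1$, it remains to show that $D:=\{x\in C:w_p(x,z)>0\}$ has measure at most $p$.

If $x=z+se$ and $x'=z+s'e'$ lie in $C$ and $s'\le s$, then

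$$
\|x-x'\|\le(s-s')+s'\|e-e'\|<s=\|x-z\|.
$$

Hence, for $x\in D$,

$$
\mu\big(D\cap B(z,\|x-z\|)\big)\le\mu\big(B^\circ(x,\|x-z\|)\big)=u(x,z,0)\le p.
$$

If $D$ is not empty, it is the union of a nondecreasing sequence of sets $D\cap B(z,\|x-z\|)$ with $x\in D$. Therefore $\mu(D)\le p$. □

From now on let $Y\ge0$. This is no restriction in Theorem 1, because $m_n$ and $m$ are linear in the responses. Put $U_{i,n}(x):=u(x,X_i,T_{i,n})$ and, suppressing $x$ in the notation,

$$
N(n,p):=\sum_{i=1}^nI_{[U_{i,n}(x)\le p]},\qquad S(n,p):=\sum_{i=1}^nY_iI_{[U_{i,n}(x)\le p]}.
$$

Each part of Lemma 1 gives a property of these sums. By a), the values $U_{i,n}(x)$ are nondecreasing along the nearest neighbor order. So $S(n,p)$ is the sum over the $N(n,p)$ nearest neighbors:

$$
S(n,p)=\sum_{i=1}^{N(n,p)}Y_{i,n}(x). \tag{5}
$$

By b), the terms in the definition of $S(n,p)$ are independent, and for Borel $g\ge0$ with $Eg(Y)<\infty$,

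$$
\sum_{i=1}^nE\,g(Y_i)I_{[U_{i,n}(x)\le p]}=np\,A_pf(x),\qquad\text{where }f(z)=E(g(Y)|X=z). \tag{6}
$$

By c), $U_{i,n+1}(x)\le U_{i,n}(x)$, and so

$$
N(n,p)\text{ and }S(n,p)\text{ are nondecreasing in }n. \tag{7}
$$

**Lemma 3.** Let $Y\ge0$ be integrable and let $b>1$. Let $n_j\in\mathbb N$ and $p_j\in(0,1)$ satisfy $p_j\to0$ and $n_jp_j/b^j\to\kappa\in(0,\infty)$. Then for $\mu$-almost all $x$, almost surely

$$
b^{-j}S(n_j,p_j)\to\kappa\,m(x)\qquad\text{and}\qquad b^{-j}N(n_j,p_j)\to\kappa.
$$

**Proof.** The second assertion is the first one for $Y\equiv1$. Write $S_j:=S(n_j,p_j)$, and let $S_j'$ be the same sum with $Y_i$ replaced by $Y_i\wedge b^j:=\min\{Y_i,b^j\}$. Set

$$
\Delta_j(x):=b^{-2j}\sum_{i=1}^{n_j}E\,(Y_i\wedge b^j)^2I_{[U_{i,n_j}(x)\le p_j]}.
$$

The union bound gives $P[S_j\ne S_j']\le\Delta_j(x)$, and independence gives $\operatorname{Var}(b^{-j}S_j')\le\Delta_j(x)$. By Chebyshev's inequality, for every $\varepsilon>0$,

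$$
P\big[\,|S_j-ES_j'|>\varepsilon b^j\,\big]\le(1+\varepsilon^{-2})\,\Delta_j(x).
$$

With $K:=\sup_jn_jp_j/b^j$, formula (6) and Lemma 2b yield

$$
\int\sum_j\Delta_j\,d\mu\le\gamma K\,E\sum_j\min\{b^j,\,Y^2b^{-j}\}\le\gamma K\,\frac{2b}{b-1}\,EY<\infty.
$$

Here we summed one geometric series over $b^j\le Y$ and another over $b^j>Y$. So for $\mu$-almost all $x$ we have $\sum_j\Delta_j(x)<\infty$, and the Borel–Cantelli lemma shows that $b^{-j}(S_j-ES_j')\to0$ almost surely.

It remains to find the limit of the means. For $L\in\mathbb N$ let $f_L(z):=E(Y\wedge L|X=z)$. As soon as $b^j\ge L$, (6) gives

$$
A_{p_j}f_L(x)\le\frac{ES_j'}{n_jp_j}\le A_{p_j}m(x).
$$

For $\mu$-almost all $x$ and all $L$, the outer terms tend to $f_L(x)$ and $m(x)$ by Lemma 2a. Also $f_L\uparrow m$ $\mu$-almost everywhere as $L\to\infty$. Hence $b^{-j}ES_j'\to\kappa\,m(x)$ for $\mu$-almost all $x$. □

**Proof of Theorem 1.** Fix $a>1$ and put

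$$
b:=a^\beta,\qquad l_j:=\lceil a^j\rceil,\qquad p_j:=ca^{-3}(b/a)^j,\qquad q_j:=ca^{2}(b/a)^j.
$$

Since $1<b<a$, both $p_j$ and $q_j$ tend to $0$, and we consider only $j$ with $q_j<1$. By Lemma 3, for $\mu$-almost all $x$, almost surely

$$
\begin{aligned}
b^{-j}N(l_{j+1},p_j)&\to ca^{-2},&\qquad b^{-j}N(l_j,q_j)&\to ca^{2},\\
b^{-j}S(l_j,p_j)&\to ca^{-3}m(x),&\qquad b^{-j}S(l_{j+1},q_j)&\to ca^{3}m(x).
\end{aligned} \tag{8}
$$

Fix $x$ and a sample point for which (8) holds. Let $j$ be large and $l_j\le n\le l_{j+1}$. From $k_n/n^\beta\to c$ and $b<a$ we get

$$
ca^{-1}b^j\le k_n\le ca\,b^j. \tag{9}
$$

By (7), the first line of (8), and (9),

$$
N(n,p_j)\le N(l_{j+1},p_j)\le k_n\le N(l_j,q_j)\le N(n,q_j).
$$

The responses are nonnegative, so (5) and (7) give

$$
S(l_j,p_j)\le S(n,p_j)\le k_nm_n(x)\le S(n,q_j)\le S(l_{j+1},q_j).
$$

Dividing by $k_n$ and using (9) and the second line of (8), we obtain

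$$
a^{-4}m(x)\le\liminf_{n\to\infty}m_n(x)\le\limsup_{n\to\infty}m_n(x)\le a^{4}m(x).
$$

Let $a\downarrow1$ along a sequence. Then for $\mu$-almost all $x$, $m_n(x)\to m(x)$ almost surely. Since $m_n(x)$ is jointly measurable in $x$ and the sample point, Fubini's theorem turns this into (1). □
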